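\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{Sharp Speed Limits for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermodynamic speed limits bound how quickly the weights of a given network can move between two given distributions. They do not say what it costs to learn a task, since another network may solve it with far less motion. We determine this cost. The time $T$ is counted in readings of the data, and the entropy production $R$ is minimized over all architectures, regularizers and schedules of Langevin training. For every distribution of target functions, the optimal product $TR$ is given by an integral of the Bayes learning curve, up to a factor of two in the error and a factor logarithmic in the relative error. For power-law learning curves with exponent below two, no logarithm is lost and $TR\asymp ND$. Here $D$ is the number of examples that the task requires and $N$ is its effective number of parameters. For Gaussian targets with any spectrum we find the optimum exactly. The law $TR\asymp ND$ also holds, as both a lower and an upper bound, for Markov jump processes that learn a smooth function from noisy examples.
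\end{abstract}

\section{Introduction}

A stochastic system that changes its distribution in finite time must produce entropy. For overdamped Langevin dynamics, duration times dissipation is at least the squared Wasserstein distance between the two distributions \cite{Aurell}. Jump processes obey similar bounds \cite{SFS,VuSaito}.

Seroussi, Alemi, Helias and Ringel \cite{SAHR} used this inequality to ask whether neural networks are trained optimally; see also \cite{Okanohara}. They showed that, for suitable power-law spectra, Neural Tangent Kernel (NTK) dynamics comes within a constant of the limit. Such a comparison takes the architecture and the final weights as given. Moreover, the optimal transport that serves as its benchmark knows the destination in advance, whereas a learner has to extract it from the data. As those authors point out, the bound also has no absolute scale of time. This leaves open the least time and dissipation with which \emph{any} learner can solve a given task.

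Several lines of work bear on this question. Goldt and Seifert \cite{GS} bound the information learned by the heat and the change of weight entropy, with no reference to duration. Finite-time measurement has been optimized by transport methods \cite{NI,NS,KTFS}, and the answers are distances in the state space of the memory. Dissipation has been related to information flow \cite{HE,MSD} and to the precision of signal tracking \cite{LSG}. The Landauer cost of particular regression algorithms is computed in \cite{DDDS}. Closest to our notion of time, Kobayashi and Dechant \cite{KD} bound the rate at which weights gain Fisher information, without accounting for dissipation. To our knowledge, matching bounds on time and dissipation in terms of the task alone were not known.

We obtain the following results.
\begin{itemize}
\item We prove a speed limit in which the Wasserstein distance is replaced by an integral of the Bayes learning curve. It holds for every task and architecture, with or without feature learning. An explicit learner attains it up to a logarithm and a factor of two in the error (Theorem~\ref{thm:main}).
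\item For power-law learning curves the two bounds agree up to constants and give $TR\asymp ND$. Switching the loss on suddenly, as is usually done, can waste a factor of the inverse error (Proposition~\ref{prop:quench}).
\item We find the optimum, including its constant, for all Gaussian tasks (Theorem~\ref{thm:gauss}) and asymptotically for feature selection (Proposition~\ref{prop:select}).
\item We prove $TR\asymp ND$ for discrete learners on smooth regression problems, where $T$ is simply the number of times an example is looked at (Theorem~\ref{thm:jump}).
\end{itemize}

\section{Speed limits of learning}

Fix inputs $x_1,\dots,x_n$, with $n$ arbitrarily large. A \emph{task} is a probability distribution, with moments of all orders, for the vector $y\in\R^n$ of target values. It may come from a Gaussian process, a sparse model or a random deep teacher. We put $a=y/\sqrt n$, so that the \emph{error} $\av{|\hat a-a|^2}$ of a prediction $\hat a$ is its mean squared error per input. Brackets average over all randomness, including the target.

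A \emph{learner} is a Langevin process for weights $\theta\in\R^P$,
\begin{equation}\label{eq:learner}
d\theta=\eta(t)\,\big[F(\theta,t)+J(\theta,t)^{\top}y\big]\,dt+\sqrt{2\beta^{-1}\eta(t)}\;dB,\qquad 0\le t\le t_f .
\end{equation}
Here $0<\beta<\infty$, and $\eta(t)$ is a bounded positive semidefinite matrix of learning rates. The initial state and the functions $\eta,F,J$ do not depend on $y$, but they may be tailored to the task. The prediction is any function of $\theta(t_f)$.

Every network $f(\theta)$ trained on $\frac12|f(\theta)-y|^2+U(\theta)$ has this form, with $J$ its Jacobian and $F=-J^\top f-\nabla U$. So does training with cross-entropy. We assume that \eqref{eq:learner} has a unique strong solution for every $y$, and that $\theta(0)$ has finite second moment and finite differential entropy. We also assume that the force and $\nabla_\theta\ln p_t(\theta|y)$ are square integrable over time and ensemble.

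\subsection{Entropy production and time}

The entropy production is the usual one \cite{Seifert,SAHR}, computed for each target and then averaged:
\begin{equation}\label{eq:R}
R=\beta\int_0^{t_f}\Big\langle\big|\eta^{1/2}\big(F+J^\top y-\beta^{-1}\nabla_\theta\ln p_t(\theta|y)\big)\big|^2\Big\rangle\,dt .
\end{equation}
The duration $t_f$ can be changed at will by rescaling $\eta$, so we need a different clock. Let $\Lambda(t)$ bound the top eigenvalue of the NTK matrix $J\eta J^\top$ for all $\theta$. We define the training time as
\begin{equation}\label{eq:T}
\boxed{T=\frac{\beta n}{2}\int_0^{t_f}\Lambda(t)\,dt .}
\end{equation}
This quantity counts readings of the data, in two senses. First, the usual stability condition for a gradient step of length $dt$ is $\Lambda\,dt\le2$. At the Bayesian temperature $\beta=1$, $T$ is therefore $n$ times the number of full-batch steps at the largest stable step size. Second, suppose that in each step $y$ is estimated from $b$ readings with unit noise variance, spread evenly over the inputs. The resulting noise stays below the thermal noise in \eqref{eq:learner} precisely when $b\ge\frac12\beta n\,\lambda_{\max}(J\eta J^\top)\,dt$.

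Let $R_*(T,\eps)$ be the infimum of $R$ over all learners with time at most $T$ and error at most $\eps$.

\subsection{Speed limits from learning curves}

Reading $s$ labels with unit Gaussian noise, spread evenly over the inputs, amounts to observing
\begin{equation}\label{eq:z}
z_s=s\,a+W_s ,
\end{equation}
where $W$ is an independent Brownian motion in $\R^n$. The \emph{Bayes learning curve} of the task is
\[
\cE(s)=\big\langle|a-\av{a|z_s}|^2\big\rangle .
\]
It is continuous and decreases to zero. We define
\[
D_\eps=\min\{s\ge0:\cE(s)\le\eps\},\qquad Q_\eps=\int_0^{D_\eps}s\,\cE(s)\,ds .
\]
Thus $D_\eps$ is the number of examples needed for error $\eps$, and $Q_\eps\ge\eps D_\eps^2/2$.

\begin{theorem}\label{thm:main}
Consider any task and any $0<\eps<\cE(0)$.

\emph{(i)} Every learner with error at most $\eps$ satisfies $T\ge D_\eps$ and $TR\ge Q_{2\eps}/64$.

\emph{(ii)} For every $T>D_\eps$,
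\[
R_*(T,\eps)\le\frac{1}{8(T-D_\eps)}\Big(\int_0^{D_\eps}\sqrt{\cE(s)}\,ds\Big)^2 .
\]
Consequently, for all $T\ge2D_\eps$,
\begin{equation}\label{eq:main}
\boxed{\frac{Q_{2\eps}}{64}\;\le\;T\,R_*(T,\eps)\;\le\;\Big(1+\frac14\ln\frac{\cE(0)}{\eps}\Big)\,Q_\eps .}
\end{equation}
\end{theorem}

The constants do not depend on the task, on $n$ or on the number of weights. Part (i) remains true if the learner is given $y$ plus independent label noise. For the bound on $TR$, it is enough that $\frac{\beta n}{2}\int\av{\lambda_{\max}(J\eta J^\top)\,|\,y}\,dt\le T$ for every $y$. The NTK may therefore be unbounded.

The lower bound is proved in Appendix~\ref{app:lower}. The idea is to watch training through an observer who already knows $z_s$. For this observer, the unknown part of the force is of size $\sqrt{\cE(s)}$, so the weights can gain at most $\sqrt{2TR\,\cE(s)}$ nats. To improve substantially on the observer they must gain about $s\,\cE(s)$ nats. A martingale argument then adds the resulting costs over all $s$.

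The learner of part (ii), given in Appendix~\ref{app:upper}, is a form of boosting \cite{Friedman}. Each new block of weights is fitted to the current residual while its output gain is raised exponentially, and is then frozen.

\subsubsection{Implications for deep learning}

Suppose that the task obeys a scaling law, $\cE(s)\asymp(1+s)^{-\alpha}$ for $s\le D_\eps$, with $0<\alpha<2$ and $\eps$ small. Write $D=D_\eps$ and $N=\eps D$. Fitting $N$ parameters to $D$ examples leaves an error $N/D$, so $N$ is the effective number of parameters. Both $Q_{2\eps}$ and $(\int_0^D\sqrt{\cE})^2$ are of order $D^{2-\alpha}$. Parts (i) and (ii) then give, for all $T\ge2D$,
\begin{equation}\label{eq:ND}
\boxed{T\,R_*(T,\eps)\asymp ND\asymp\eps^{\,1-2/\alpha}.}
\end{equation}
If we call $T/D$ the number of epochs, the optimal entropy production per parameter is of order one over the number of epochs. The exponent of the data scaling law thus fixes the exponent of the cost, and no choice of depth, width or schedule can improve it.

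The experiments in \cite{SAHR} show a burst of entropy production at the start of training. For Langevin training we can compare such a sudden start with the optimum. The protocol of \cite{SAHR} begins in the Gibbs state $p_0$ of the regularizer, switches the loss on at once, and relaxes to the new Gibbs state $p_\infty$. It produces $R=\av{\mathrm{KL}(p_0\|p_\infty)}$.

\begin{proposition}\label{prop:quench}
Take any architecture with squared loss, and let the target be the network itself with weights drawn from $p_0$. Suppose that this task obeys the scaling law above with $\alpha<1$. If the sudden protocol, at any temperature, ends with error at most a small $\eps$, then $R\gtrsim D=N/\eps$.
\end{proposition}

By \eqref{eq:ND}, $R\lesssim N$ is possible within two epochs. The sudden start therefore wastes a factor of at least order $1/\eps$. The proof is in Appendix~\ref{app:cases}.

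\section{Case studies}

We now solve two opposite kinds of task with sharp constants. For Gaussian targets the right features are known in advance, and in feature selection the whole problem is to find them. We then turn to discrete dynamics.

\subsection{Gaussian targets}

Let $a$ be a centered Gaussian vector whose covariance has nonzero eigenvalues $\lambda_j$. This is the Bayesian model behind kernel regression. In this subsection learners are taken to be \emph{smooth}. By this we mean that $F$, $J$ and $\ln p_t(\theta|y)$ are smooth, piecewise so in time, and that they and their derivatives have moments of all orders, uniformly in time. For $0\le s\le T$ define
\begin{gather*}
\phi_\nu(z)=\tfrac12\Big(\nu+\sqrt{\nu^2+2\nu/z}\Big),\\
\Gamma(\lambda,s,T)=\sup_{\nu>0}\Big\{\int_0^s\phi_\nu(\lambda^{-1}+r)\,dr-\nu T\Big\}.
\end{gather*}

\begin{theorem}\label{thm:gauss}
For every Gaussian task, $0<\eps<\cE(0)$ and $T>D_\eps$,
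\[
\boxed{R_*(T,\eps)=\min\Big\{\sum_j\Gamma(\lambda_j,s_j,T):\ 0\le s_j\le T,\ \ \sum_j\frac{\lambda_j}{1+\lambda_js_j}\le\eps\Big\}.}
\]
The infimum defining $R_*$ is approached by linear learners.
\end{theorem}

On these tasks feature learning cannot improve even the constant. The formula has two simple limits. As $T$ decreases to $D_\eps$, the optimal entropy production tends to $\frac12\sum_j\ln(1+\lambda_jD_\eps)$, which is the information learned. As $T\to\infty$,
\[
T\,R_*\to\frac12\min\Big\{\sum_j\big(\eps_j^{-1/2}-\lambda_j^{-1/2}\big)^2:\ 0<\eps_j\le\lambda_j,\ \sum_j\eps_j\le\eps\Big\}.
\]
The sum is the squared Wasserstein distance between two Gaussians whose covariances are the prior and posterior \emph{precisions} of the target. Appendix~\ref{app:cases} contains the proofs.

\subsection{Feature selection}

Let $a$ be chosen uniformly among $M$ orthonormal vectors. About $2\ln M$ examples are needed to identify it.

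\begin{proposition}\label{prop:select}
Fix $\tau>1$. If first $M\to\infty$, in the upper or the lower limit, and then $\eps\to0$,
\[
\frac{R_*(2\tau\ln M,\eps)}{\ln M}\to\big(\sqrt\tau-\sqrt{\tau-1}\big)^2 .
\]
\end{proposition}

The cost per nat learned equals one at a single epoch, and decays as $1/(4\tau)$ for many epochs.

\subsection{Discrete dynamics with noisy examples}

The law \eqref{eq:ND} also holds in a model that does not rely on the clock \eqref{eq:T}, on clean labels, or on a force linear in the labels. Let the dataset consist of $n$ independent examples $e_i=(x_i,y_i)$. Each $x_i$ is uniform on $[0,1]^d$, and $y_i\in\{\pm1\}$ has conditional mean $f(x_i)$. The unknown $f$ lies in the unit H\"older ball of smoothness $\gamma>0$.

A \emph{jump learner} is a Markov jump process on any finite set of states, started independently of the data. It has finitely many two-way links, whose rates are bounded and piecewise continuous in time. Each link either has rates independent of the data, or is attached to an index $i$ and has rates that depend on the data only through $e_i$.

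In state $\theta$ the learner looks at example $i$ at a rate $\rho_i(\theta,t)$ that does not depend on the data. This means that $\rho_i(\theta,t)$ bounds, for every value of $e_i$, the total rate of leaving $\theta$ through links attached to $i$. With $j_\ell^\pm$ the two probability fluxes through link $\ell$ for a given dataset, we set
\[
T=\int\Big\langle\sum_i\rho_i(\theta(t),t)\Big\rangle dt,\qquad
R=\int\Big\langle\sum_\ell(j_\ell^+-j_\ell^-)\ln\frac{j_\ell^+}{j_\ell^-}\Big\rangle dt .
\]
The prediction $\hat f$ is a function of the final state, and its error is $\av{\|\hat f-f\|_{L^2}^2}$. Time, entropy production and error are each maximized over $f$.

\begin{theorem}\label{thm:jump}
Put $N=\eps^{-d/(2\gamma)}$ and $D=N/\eps$. There are constants $c,C>0$, depending only on $d$ and $\gamma$, such that the following holds for all small $\eps$.

\emph{(i)} For any $n$, every jump learner with error at most $\eps$ has $TR\ge c\,ND$.

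\emph{(ii)} For every $T\ge CD$, there is a jump learner with $n\le CD$ that has time at most $T$, error at most $\eps$ and $R\le C\,ND/T$.
\end{theorem}

Here $D$ is the classical sample complexity of the problem \cite{Tsybakov}. Part (ii) shows that learning from $D$ noisy examples need not produce one unit of entropy per example. Even with only $CD$ readings, $O(\eps)$ per example is enough. The proof is in Appendix~\ref{app:jump}.

\section{Discussion}

We have determined the cost of learning a task in time and dissipation, optimized over learners. The answer depends on the learning curve, which can be defined without mentioning any network. For scaling laws it is the product of the effective number of parameters and the number of examples.

The results have limits. They concern positive temperature and say nothing about noiseless gradient flow. The entropy production does not include the reversible work stored in the trained weights. As in other speed limits, evaluating the force is free. Our optimal Langevin learner uses clean labels and Bayesian posterior means, so it need not be efficient on a digital computer.

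We do not know whether the logarithm in \eqref{eq:main} is needed for some tasks. It is also open whether a standard architecture with a gradual warm-up attains \eqref{eq:ND}, and what replaces Theorem~\ref{thm:jump} for general function classes.

\appendix

\section{Information flow and the lower bound}\label{app:lower}

Put $\sigma=(\eta/\beta)^{1/2}$, $F_0=\beta\sigma F$ and $G=\beta\sqrt n\,J\sigma$. Then \eqref{eq:learner} reads
\[
d\theta=\sigma(F_0+G^\top a)\,dt+\sqrt2\,\sigma\,dB .
\]
With $p=p_t(\theta|a)$, $\nabla=\nabla_\theta$ and $\dot T=\beta n\Lambda/2$, we have
\begin{equation}\label{eq:w}
\begin{gathered}
w=F_0+G^\top a-\sigma\nabla\ln p,\qquad \partial_tp=-\nabla\cdot(p\,\sigma w),\\
R=\int\av{|w|^2}\,dt,\qquad \|G\|^2\le2\dot T .
\end{gathered}
\end{equation}
We take $W$ in \eqref{eq:z} independent of the target and of the learner. The process $z_s$ is that of stochastic localization \cite{EM}. Conditioning on auxiliary variables is borrowed from information complexity \cite{BJKS}. Bounding an information flow by the Cauchy--Schwarz inequality follows \cite{NI,MSD}.

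\subsection{Information gained}

Define
\[
I_s=I\big(a;\theta(t_f)\,\big|\,z_s\big),\qquad \Delta_s=G^\top\big(a-\av{a\,|\,\theta(t),z_s}\big).
\]

\begin{lemma}\label{lem:flow}
For every $s\ge0$ we have $\int\av{|\Delta_s|^2}\,dt\le2T\cE(s)$. Moreover, there is $R_s\in[0,R]$ with
\begin{equation}\label{eq:flow}
I_s+R_s=\int\av{w\cdot\Delta_s}\,dt\le\sqrt{2T\cE(s)R_s}.
\end{equation}
\end{lemma}

\begin{proof}
A conditional mean minimizes the mean squared error, so
\[
\av{|\Delta_s|^2}\le\big\langle\|G\|^2\,|a-\av{a|z_s}|^2\big\rangle .
\]
The two factors are independent given $a$, and $\int\av{\|G\|^2\,|\,a}\,dt\le2T$. This proves the first claim.

We use the following chain rule \cite[Sections 8.3, 10.1.2 and 10.4]{AGS}. Suppose that $\partial_tq=-\nabla\cdot(qv)$, that $q_0$ has finite second moment and entropy, and that $v$ and $\nabla\ln q$ lie in $L^2(q_t\,d\theta\,dt)$. Then $\int q_t\ln q_t$ is absolutely continuous in $t$, with derivative $\int q_t\,v\cdot\nabla\ln q_t$.

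Let a bar denote the conditional mean given $(\theta(t),z_s)$, and put $\pi=\sigma\nabla\ln p$. The mixture $p_t(\theta|z_s)$ has velocity $\sigma\bar w$ and satisfies $\sigma\nabla\ln p_t(\theta|z_s)=\bar\pi$. By Jensen's inequality it inherits the integrability assumed for $p$. The two densities agree at $t=0$, and $I_s$ is the difference of their mean entropies at $t_f$. Hence
\[
I_s=\int\av{w\cdot\pi-\bar w\cdot\bar\pi}\,dt=\int\av{(w-\bar w)\cdot(\pi-\bar\pi)}\,dt .
\]
By \eqref{eq:w}, $\pi-\bar\pi=\Delta_s-(w-\bar w)$. Set $R_s=\int\av{|w-\bar w|^2}\,dt\le R$. Then $I_s+R_s=\int\av{(w-\bar w)\cdot\Delta_s}\,dt$. Since $\bar\Delta_s=0$, this is the equality in \eqref{eq:flow}. Cauchy--Schwarz gives the inequality.
\end{proof}

\subsection{Information required}

\begin{lemma}\label{lem:need}
If the error is at most $\eps$ and $s\le D_{2\eps}$, then $I_s\ge\frac14\int_s^{D_{2\eps}}\cE(r)\,dr$.
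\end{lemma}

\begin{proof}
Write $\theta=\theta(t_f)$ and $D=D_{2\eps}$. Since $\theta$ and $z_s$ are independent given $a$,
\[
I_s=I(a;\theta)-I(\theta;z_s),\qquad I(\theta;z_s)=I(a;z_s)-I(a;z_s|\theta).
\]
For any prior with finite second moment, $I(a;z_s)=\frac12\int_0^s\cE$ \cite{GSV}. Apply this identity also to the law of $a$ given $\theta$. The result is
\[
I_s-I_D=\frac12\int_s^D\Big[\cE(r)-\big\langle|a-\av{a|\theta,z_r}|^2\big\rangle\Big]dr .
\]
The subtracted term is at most $\eps\le\cE(r)/2$, and $I_D\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $D=D_{2\eps}$ and $Q=Q_{2\eps}$. The endpoint $z_s$ is a sufficient statistic for $a$ in the path $(z_r)_{r\le s}$. Therefore $\av{a|\theta(t),z_s}$ is a martingale in $s$ for fixed $t$. As $G$ is a function of $\theta(t)$, it follows that
\[
\av{\Delta_r\cdot\Delta_s}=\av{|\Delta_{\max(r,s)}|^2}.
\]
Lemma~\ref{lem:flow} now gives
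\[
\int\Big\langle\Big|\int_0^D\Delta_s\,ds\Big|^2\Big\rangle dt\le\int_0^D2s\cdot2T\cE(s)\,ds=4TQ .
\]
Integrate Lemma~\ref{lem:need} and the equality in \eqref{eq:flow} over $s$, and apply Cauchy--Schwarz:
\[
\frac Q4\le\int_0^DI_s\,ds\le\int\Big\langle w\cdot\int_0^D\Delta_s\,ds\Big\rangle dt\le\sqrt{4TQR}.
\]
Thus $TR\ge Q/64$.

It remains to show that $T\ge D_\eps$. The target acts on the weights only through $d\xi=G^\top a\,dt+\sqrt2\,dB$. Add a second record $d\zeta=Ha\,dt+\sqrt2\,dB'$, with independent noise and $H=(2\dot T\,\mathrm{Id}-GG^\top)^{1/2}$. By Girsanov's theorem, the likelihood of $a$ given the paths of $\theta,\xi,\zeta$ is
\[
\exp\big(a\cdot z-\tfrac12T|a|^2\big),\qquad z=\tfrac12\int(G\,d\xi+H\,d\zeta).
\]
So $z$ is sufficient for $a$. Given $a$, the vector $z-Ta$ is the endpoint of a continuous martingale with deterministic covariation, and its law is $\mathcal N(0,T\,\mathrm{Id})$. Every prediction therefore has error at least $\cE(T)$.

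Independent label noise can be absorbed into $F_0$. Both arguments then hold with all densities and informations conditioned on that noise.\qed

\section{The optimal protocol}\label{app:upper}

\begin{lemma}\label{lem:protocol}
Let $D>0$ and let $u:[0,D]\to(0,1]$ be continuous. There are learners with error $\cE(D)$ whose time and entropy production are arbitrarily close to
\begin{equation}\label{eq:protocol}
T[u]=\int_0^D\frac{(1+u)^2}{4u}\,ds,\qquad R[u]=\frac12\int_0^Du\,\cE\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Take $K$ blocks of weights $\theta_1,\dots,\theta_K\in\R^n$, initially independent standard Gaussians, and put $\delta=D/K$. Training has $K$ stages, each of duration $\tau$. In stage $k$ only block $k$ has a nonzero learning rate, and
\[
d\theta_k=\big[-\theta_k+g(t)\,b_k\big]\,dt+\sqrt2\,dB,\qquad b_k=a-\hat a_{k-1}.
\]
Here $\hat a_{k-1}$ is the posterior mean of $a$ given the blocks already trained. This has the form \eqref{eq:learner}. It is squared-loss training of the prediction $\hat a_{k-1}+g\theta_k/n$ at $\beta=1$, with weight decay $1-g^2/n$.

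Let $u_k=u(k\delta)$, measure $t$ from the start of the stage, and choose
\[
g=\mu+\dot\mu,\qquad \mu(t)=\sqrt\delta\;\frac{\sinh u_kt}{\sinh u_k\tau}.
\]
Given $a$ and the earlier blocks, $\theta_k(t)\sim\mathcal N(\mu b_k,\mathrm{Id})$. The later blocks are still independent of everything else. Hence $w=\dot\mu\,b_k$, and we may take $\dot T=g^2/2$. As $\tau\to\infty$,
\[
\int_0^\tau\mu^2dt\to\frac\delta{2u_k},\qquad\int_0^\tau\dot\mu^2dt\to\frac{u_k\delta}2,\qquad 2\int_0^\tau\mu\dot\mu\,dt=\delta .
\]
In this limit the stage takes time $\delta(1+u_k)^2/(4u_k)$ and produces entropy $\frac12u_k\delta\av{|b_k|^2}$.

At the end of the stage, $\sqrt\delta\,\theta_k+\delta\,\hat a_{k-1}$ equals $\delta a$ plus fresh $\mathcal N(0,\delta\,\mathrm{Id})$ noise. This is an increment of \eqref{eq:z}. By induction, the first $k$ blocks are in bijection with $(z_\delta,\dots,z_{k\delta})$. Thus $\av{|b_k|^2}=\cE((k-1)\delta)$, and $\hat a_K$ has error $\cE(D)$. Summing over the stages gives Riemann sums for \eqref{eq:protocol}.

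Finally, the derivatives of $\hat a_k$ in the weights are polynomials in posterior covariance matrices. These have moments of all orders, so the learner meets our integrability assumptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and of \eqref{eq:main}]
Let $D=D_\eps$ and $S=\int_0^D\sqrt{\cE}$. Take $u=\min(1,\kappa/\sqrt{\cE})$ with $\kappa>0$. Then
\[
\frac{(1+u)^2}{4u}\le\frac34+\frac1{4u}\le1+\frac{\sqrt{\cE}}{4\kappa}.
\]
So $T[u]\le D+S/(4\kappa)$ and $R[u]\le\kappa S/2$. Letting $\kappa$ decrease to $S/(4(T-D))$ proves (ii).

Now split $S$ at $s_0=D\sqrt{\eps/\cE(0)}$. The part below $s_0$ is at most $D\sqrt\eps\le\sqrt{2Q_\eps}$. By Cauchy--Schwarz, the rest is at most $\sqrt{Q_\eps\ln(D/s_0)}$. Hence $S^2\le Q_\eps\big(4+\ln(\cE(0)/\eps)\big)$. For $T\ge2D$, part (ii) gives $TR_*\le S^2/4$.
\end{proof}

\section{Derivation of the results for particular tasks}\label{app:cases}

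\subsection{Gaussian targets: proof of Theorem~\ref{thm:gauss}}

An elementary minimization gives
\begin{equation}\label{eq:phi}
\phi_\nu(z)=\min_{u>0}\Big[\frac u{2z}+\nu\frac{(1+u)^2}{4u}\Big],
\end{equation}
with minimizer $u_\nu(z)=(1+2/(\nu z))^{-1/2}$.

\paragraph{Lower bound.}
Let $a_j$ be the coordinate of $a$ along the $j$th eigenvector, and let $G_j\in\R^P$ be the image of that eigenvector under $G^\top$. Write $\partial_j=\partial/\partial a_j$. Let $p$ now denote the joint density of $(a,\theta)$, which also obeys \eqref{eq:w}. Put
\[
h_j=\partial_j\ln p,\qquad\cF_j=\av{h_j^2}.
\]
Then $\cF_j(t)\ge\cF_j(0)=1/\lambda_j$. Differentiating the equation for $\ln p$ in $a_j$ gives
\[
(\partial_t+\sigma w\cdot\nabla)\,h_j=-p^{-1}\nabla\cdot(p\,\sigma\,\partial_jw).
\]
Hence $\dot\cF_j=2\av{\sigma\nabla h_j\cdot\partial_jw}$. By \eqref{eq:w}, $\sigma\nabla h_j=G_j-\partial_jw$, so
\[
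\dot\cF_j=2\av{G_j\cdot\partial_jw}-2\av{|\partial_jw|^2}.
\]
When $\dot T=0$ this is nonpositive, and we set $\dot R_j=0$. Otherwise define
\[
m_j=\frac{\av{G_j\cdot\partial_jw}}{2\dot T},\qquad \dot R_j=\frac{\av{(G_j\cdot w)^2}}{2\dot T}.
\]
Since $\|G\|^2\le2\dot T$, we have $\sum_j\dot R_j\le\av{|w|^2}$. As $G_j$ does not depend on $a$, integration by parts in $a_j$ gives $2\dot Tm_j=-\av{h_j\,G_j\cdot w}$. Applying Cauchy--Schwarz to each of the two expressions for $m_j$ yields
\[
\dot\cF_j\le4\dot T\,m_j(1-m_j),\qquad \dot R_j\ge\frac{2\dot T\,m_j^2}{\cF_j}.
\]
The first inequality contains the bound $\dot\cF_j\le\dot T$ of \cite{KD}. If $0<m_j<1$, substitute $u=m_j/(1-m_j)$ in \eqref{eq:phi} to get
\[
\dot R_j+\nu\dot T\ge\phi_\nu(\cF_j)\,\dot\cF_j .
\]
In all other cases this holds because $\dot\cF_j\le0$.

Put $s_j=\cF_j(t_f)-1/\lambda_j\in[0,T]$. Integrating in time and optimizing $\nu$ separately for each $j$ gives $R\ge\sum_j\Gamma(\lambda_j,s_j,T)$. The van Trees inequality \cite{GL} states that the error in $a_j$ is at least $1/\cF_j(t_f)=\lambda_j/(1+\lambda_js_j)$. So $(s_j)$ is feasible.

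\paragraph{Upper bound.}
Take a feasible $(s_j)$ with all $s_j<T$, and discard the modes with $s_j=0$. The scalar task $a_j$ has learning curve $1/z$, where $z=\lambda_j^{-1}+s$. Apply Lemma~\ref{lem:protocol} to it, with $D=s_j$ and $u=u_\nu(z)$.

As $\nu$ increases, $T[u]$ decreases continuously from $\infty$ to $s_j$. At the value where $T[u]=T$, \eqref{eq:phi} gives
\[
R[u]=\int_0^{s_j}\phi_\nu(z)\,ds-\nu T\le\Gamma(\lambda_j,s_j,T).
\]
A slightly larger $\nu$ gives a learner with time below $T$ and nearly the same entropy production. It is linear and smooth, because Gaussian posterior means are linear.

Multiplying a learning rate by a positive function of time reparametrizes the process and changes neither $T$ nor $R$. In each scalar learner $g$ is bounded away from zero. We can therefore arrange that each has $\dot T=1$ until it stops, and run them side by side. Then $GG^\top$ is diagonal in the eigenbasis, with entries at most $2$. The total time is at most $T$, and entropy productions and errors add.

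It remains to allow $s_j=T$. The function $\Gamma$ is nondecreasing in $s$. It is continuous for $s<T$, since $\phi_\nu\le\nu+1/(2z)$ confines the supremum locally to bounded $\nu$. The error constraint is convex, and the point with all $s_j=D_\eps<T$ is feasible. Moving slightly toward that point reduces the problem to the case already treated.

\paragraph{The two limits.}
As $\nu\to\infty$, $\phi_\nu-\nu$ increases to $1/(2z)$. Hence $\Gamma(\lambda,s,T)\to\frac12\ln(1+\lambda D_\eps)$ when $s$ and $T$ both tend to $D_\eps$. Feasibility forces every $s_j\to D_\eps$ as $T\downarrow D_\eps$, which gives the first limit. Next, $\sqrt{\nu/(2z)}\le\phi_\nu\le\nu+\sqrt{\nu/(2z)}$ implies
\[
\frac{A^2}{2T}\le\Gamma(\lambda,s,T)\le\frac{A^2}{2(T-s)},\qquad A=\sqrt{\lambda^{-1}+s}-\sqrt{\lambda^{-1}} .
\]
This gives the second.\qed

\subsection{Feature selection: proof of Proposition~\ref{prop:select}}

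Rounding a prediction with error $\eps$ to the nearest candidate fails with probability at most $2\eps$. By Fano's inequality, $I_0\ge(1-2\eps)\ln M-\ln2$. Since $\cE(0)\le1$, \eqref{eq:flow} gives $I_0+R_0\le\sqrt{2TR_0}$. Therefore
\[
\sqrt R\ge\sqrt{R_0}\ge\sqrt{T/2}-\sqrt{T/2-I_0},
\]
which is the lower bound.

Conversely, let $D=(2+\delta)\ln M$. With probability tending to one, the true candidate has the largest inner product with $z_D$. So $\cE(D)\to0$. For constant $u$, Lemma~\ref{lem:protocol} has $R[u]=u\,I(a;z_D)\le u\ln M$ and $T[u]=D(1+u)^2/(4u)$. Let $\delta\to0$. The root of $(1+u)^2=4\tau u$ in $(0,1)$ is $(\sqrt\tau-\sqrt{\tau-1})^2$.\qed

\subsection{A sudden start: proof of Proposition~\ref{prop:quench}}

Let $S=\beta n$, and let $f$ be the output of the network divided by $\sqrt n$. Then $p_\infty=p_0\,e^{-S|f-a|^2/2}/Z(a)$. Put $\Phi=-\av{\ln Z(a)}$. Under $p_0$, $f$ is an independent copy of $a$, so
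\[
R=S\,\cE(0)-\Phi,\qquad I(a;\theta)\le\av{\mathrm{KL}(p_\infty\|p_0)}\le\Phi .
\]
For any distribution $q$ of the weights, the Gibbs variational principle gives
\[
-\ln Z(a)\le\mathrm{KL}(q\|p_0)+\frac S2\int|f-a|^2\,dq .
\]
Choose for $q$ the law, given $a$, of a sample from the posterior of the teacher's weights given $z_S$. Its average over $a$ is $p_0$. Thus
\[
\Phi\le I(a;z_S)+S\cE(S)\le\frac32\int_0^S\cE .
\]
The proof of Lemma~\ref{lem:need} uses only the final error, and gives $I(a;\theta)\gtrsim D^{1-\alpha}$. Since $\alpha<1$, comparing the two bounds forces $S\gtrsim D$. Then $\Phi/S\lesssim D^{-\alpha}$ is small, and $R\gtrsim S\gtrsim D$.\qed

\section{Jump learners}\label{app:jump}

\subsection{Lower bound}

\begin{lemma}\label{lem:jump}
Let $f$ be random, with $|f|\le q\le1$ everywhere. Then every jump learner satisfies $I(f;\theta(t_f))\le3q\sqrt{TR}$.
\end{lemma}

\begin{proof}
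We will use $R$ only through the inequality
\[
\int\Big\langle\sum_\ell\Big(\sqrt{j_\ell^+}-\sqrt{j_\ell^-}\Big)^2\Big\rangle dt\le\frac R4 .
\]
Its left side, the mean number of readings and the information are continuous in the initial distribution. We may therefore assume that all states have positive probability.

Generate the labels using independent marks $M_i\sim\mathrm{Bernoulli}(q)$. If $M_i=0$, then $y_i$ is a fair sign. If $M_i=1$, then $y_i$ has mean $f(x_i)/q$. This gives the correct law, and
\begin{equation}\label{eq:mark}
P(M_i=1\,|\,f,\text{data})=\frac{q+y_if(x_i)}{1+y_if(x_i)}\le2q .
\end{equation}
Let $V$ consist of the inputs, the marks and the unmarked labels. It is independent of $f$, so $I(f;\theta)\le I(y;\theta|V)$. The latter vanishes at $t=0$. If link $\ell$ leads from $\theta_\ell$ to $\theta'_\ell$, the master equation gives
\[
\frac d{dt}I(y;\theta|V)=\sum_\ell\Big\langle(j_\ell^+-j_\ell^-)\ln\frac{P(y|\theta'_\ell,V)}{P(y|\theta_\ell,V)}\Big\rangle .
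\]

Suppose that the rates of a link are determined by $V$. Given $V$, its term is minus the sum of two relative entropies between the posteriors at its endpoints, each weighted by a mean flux. It is therefore nonpositive. For a link attached to $i$, write
\[
P(y|\theta,V)=P(y_i|\theta,V)\,P(y|y_i,\theta,V).
\]
The second factor contributes a nonpositive amount by the same argument, applied given $(V,y_i)$.

For the first factor, put $L_i(\theta)=-\ln P(y_i|\theta,V)\ge0$. It vanishes unless $M_i=1$. For each dataset, orient the link so that $j_\ell^+\ge j_\ell^-$. Its contribution is then at most
\[
M_i\,(j_\ell^+-j_\ell^-)\,L_i(\theta_\ell)\le2M_i\Big(\sqrt{j_\ell^+}-\sqrt{j_\ell^-}\Big)\sqrt{j_\ell^+}\;L_i(\theta_\ell).
\]
Given $(\theta,V)$, the mean of $L_i^2$ is at most $2\max_{0<b\le1}b\ln^2b=8/e^2$. The trajectory is independent of the marks given the data. Cauchy--Schwarz and two applications of \eqref{eq:mark} now give
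\[
I(y;\theta(t_f)|V)\le2\sqrt{2q\cdot R/4}\;\sqrt{2q\cdot8T/e^2}\le3q\sqrt{TR}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}(i)]
We use the standard family of sums of disjoint bumps, selected by the Varshamov--Gilbert bound \cite[Section 2.6]{Tsybakov}. It consists of $e^{cN}$ functions in the H\"older ball, with sup norm $q=O(\sqrt\eps)$ and pairwise squared $L^2$ distance at least $16\eps$. Draw $f$ uniformly among them. A learner with error at most $\eps$ identifies $f$ with probability at least $3/4$. By Fano's inequality, $I(f;\theta(t_f))\gtrsim N$. Lemma~\ref{lem:jump} gives $TR\gtrsim N^2/\eps=ND$.
\end{proof}

\subsection{A slowly opened chain}

Consider a birth and death chain on $\{0,\dots,k\}$, started at $0$, with birth rate $r\ge0$ and death rate $1$. Its sites are opened one at a time. In phase $l=1,\dots,k$, of duration $1/v$, the rate from $l-1$ to $l$ is multiplied by $\xi^2$, where $\xi$ rises linearly from $0$ to $1$. Sites above $l$ remain closed.

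\begin{lemma}\label{lem:chain}
If $2vk\le1$, the chain produces entropy at most $8(1+r)vk$. If also $r\le4$, its final law is within total variation distance $\sqrt{5vk}$ of the law proportional to $r^j$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Let $Z_j=\sum_{i<j}r^i$. In phase $l$, the instantaneous equilibrium $\pi$ has weights $r^j$ for $j<l$ and $\xi^2r^l$ at $l$. Their sum is $Z=Z_l+\xi^2r^l$, and $\dot Z=2v\xi r^l$. Let $h=p/\pi$, and define
\[
\chi^2=\sum_j\pi_j(h_j-1)^2,\qquad \mathcal D=\sum_{j=1}^l\pi_j(h_j-h_{j-1})^2,\qquad X=-\sum_j\dot\pi_jh_j .
\]
At the start of a phase $p_l=O(\xi^3)$, so $\chi^2$ and $\mathrm{KL}(p\|\pi)$ are continuous in time. Both start at zero. Differentiating, and using $-\dot\pi_j\le\pi_j\dot Z/Z$, gives
\begin{equation}\label{eq:chi}
\frac d{dt}\mathrm{KL}(p\|\pi)=X-\dot R,\qquad \frac d{dt}\chi^2\le-2\mathcal D+2X+\frac{\dot Z}Z\chi^2 .
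\end{equation}
In particular, $R\le\int X\,dt\le\int\dot Z/Z\,dt\le k\ln(1+r)\le k\sqrt r$. This proves the entropy bound when $v\sqrt r>1$. From now on assume $v\sqrt r\le1$, which includes the case $r\le4$.

The equilibrium mass of $\{j,\dots,l\}$ grows at rate $Z_j\dot Z/Z^2$. Summation by parts and Cauchy--Schwarz give $|X|\le\sqrt{\mathcal A\mathcal D}$, where
\[
\mathcal A=\frac{\dot Z^2}{Z^3}\Big(\sum_{j=1}^{l-1}\frac{Z_j^2}{r^j}+\frac{Z_l^2}{\xi^2r^l}\Big).
\]
The ratio $Z_j/r^j$ increases with $j$, so the sum over $j$ is at most $Z_l^3/r^{2l}$. Also $r^l/Z_l\le r$. Hence $\mathcal A\le4v^2(1+r)$.

Next, $\chi^2\le\sum_j\pi_j(h_j-h_{l-1})^2$. Telescoping the differences and using the same monotonicity gives
\[
\chi^2\le\pi_l(h_l-h_{l-1})^2+k\,\frac{Z_l}{r^l}\sum_{j=1}^{l-1}\pi_j(h_j-h_{j-1})^2 .
\]
We have $\dot Z/Z\le2vr^l/Z_l$. Since $Z\ge2\xi\sqrt{Z_lr^l}$, we also have $\dot Z/Z\le v\sqrt r$. Therefore $(\dot Z/Z)\chi^2\le\mathcal D$, and \eqref{eq:chi} becomes
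\[
\frac d{dt}\chi^2\le-\mathcal D+2\sqrt{\mathcal A\mathcal D}\le\mathcal A .
\]
Integrating the first inequality gives $\int\mathcal D\le4\int\mathcal A$. Thus $R\le2\int\mathcal A\le8(1+r)vk$. The second gives $\chi^2\le4(1+r)vk$ at the end, and total variation is at most $\chi/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jump}(ii)}

It suffices to reach error $O(\eps)$, since $\eps$ can then be rescaled by a constant.

\paragraph{Reduction to averages.}
Divide $[0,1]^d$ into $N'\asymp N$ equal cubes, and take $n\asymp D$. On each cube choose a basis of polynomials of degree at most $\lfloor\gamma\rfloor$, orthonormal for the uniform probability measure on that cube. Its members are bounded by a constant $B$. Projecting $f$ on these polynomials leaves a squared error $O(\eps)$. For each cube $C$ and basis function $\varphi$, put
\[
\psi(x,y)=\mathbf 1_C(x)\,\frac{3+y\varphi(x)/B}4,\qquad\omega=\frac{N'}n\sum_i\psi(e_i).
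\]
The mean of $\omega$ lies in $[\frac12,1]$ and is an affine function, with slope $1/(4B)$, of the corresponding coefficient of $f$. Its variance is at most $N'/n=O(\eps)$. It is therefore enough to estimate each $\omega$, clipped to $[\frac12,1]$, with mean squared error $O(\eps)$. By Chebyshev's inequality, the event $\omega>2$ adds only $O(\eps)$ to this error.

\paragraph{One comparison.}
To compare $\omega$ with a threshold $\vartheta\in[\frac12,1]$, we grow a stack of at most $k$ indices, in the manner of Bennett's Brownian machines \cite{Bennett}. Index $i$ is pushed at rate $N'\psi(e_i)/(n\vartheta)$, and the top index is popped at rate $1$. The allowed depth is opened as in Lemma~\ref{lem:chain}.

By the master equation, given the depth, the entries are at all times independent with weights proportional to $\psi(e_i)$. The stack thus produces the same entropy as its depth. The depth is the chain of Lemma~\ref{lem:chain} with $r=\omega/\vartheta$.

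Take $k$ odd, and report $\omega>\vartheta$ if the final depth exceeds $k/2$. In equilibrium, the odds of this report are $r^{(k+1)/2}$. If $|\omega-\vartheta|\ge8/k$, the equilibrium report is correct with probability at least $5/6$. If moreover $\omega\le2$ and $vk\le1/200$, Lemma~\ref{lem:chain} shows that the actual report is correct with probability at least $2/3$.

\paragraph{Search.}
We locate $\omega$ by a noisy bisection, as in \cite{FRPU}. Start from $[\frac12,1]$. In round $m=1,\dots,M$, the current interval has length $L_m=\frac12(3/4)^{m-1}$. Compare $\omega$ with its midpoint, using an odd $k_m\ge32/L_m$ of order $1/L_m$. Then discard the outer quarter on the side opposite to the report.

In round $m$ take the majority of $O(M-m+1)$ fresh comparisons. For $\omega\le2$, the clipped value is then discarded in that round with probability at most $2^{-(M-m)}$. If it is first lost in round $m$, the final error is at most $L_m$. The mean squared error is therefore at most
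\[
L_M^2+\sum_m2^{-(M-m)}L_m^2=O(L_M^2).
\]
Choose $M$ so that $L_M\asymp\sqrt\eps$. The depths of all the comparisons then sum to $K\asymp\eps^{-1/2}$.

\paragraph{Cost.}
Run the comparisons of one search in sequence, all at the same speed $v\le c\sqrt\eps$. A finished stack is frozen by switching off its rates, and later thresholds are functions of the frozen stacks. The search lasts a time $K/v$. Its entropy production is the average, over the frozen stacks, of that of the active stack. Since $r\le2\omega$ and $\av\omega\le1$, Lemma~\ref{lem:chain} bounds it by $O(vK)$.

Run all $O(N)$ searches in parallel. They are independent given the data, so $R=O(NKv)$. An example lies in only one cube, so it can be pushed onto only $O(1)$ active stacks. We may therefore take $\rho_i$ to be $O(N/n)$ plus the number of active stacks with $i$ on top. Then $\sum_i\rho_i=O(N)$, and the number of readings is $O(NK/v)$.

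Given $T$, choose $v$ as a suitable constant times $NK/T$, so that there are at most $T$ readings. The condition $v\le c\sqrt\eps$ holds once $T\ge CN/\eps=CD$. Finally,
\[
R=O(N^2K^2/T)=O(ND/T).\qquad\qed
\]

\end{document}
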